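# ChainMod: A generative model for polynomial chaos expansions with provable gains over sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of the Legendre expansion of a linear output of a PDE that depends affinely on $d$ random parameters. We assume only that the random part of the operator is dominated by its deterministic part, so all parameters may be equally important. We show that the coefficients, including their signs, are generated by products of matrices. We then give an algorithm, ChainMod, that fits this generative model to accuracy $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)\log d$ non-adaptive evaluations, in $\mathrm{poly}(1/\varepsilon)\,d\log d$ operations. No sparse method has such a guarantee. For a wave equation in the same class, every sparse expansion needs $\exp(c\log^2(1/\varepsilon))$ terms. Any method that relies only on holomorphy, or only on bounds for the coefficient magnitudes, needs as many evaluations. Finally, for relative fluctuations of at most $4/9$, we show that the optimal error from $N$ evaluations in high dimension is $N^{-1/4}$ up to logarithms, and that independent samples attain it.

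**Keywords:** uncertainty quantification; polynomial chaos expansion; generative models; nonlinear approximation; sample complexity

## 1. Introduction

A basic task in uncertainty quantification is to learn, from few simulations, how a quantity of interest (QoI) depends on the random inputs of a PDE. If the input $Y$ is uniform on $[-1,1]^d$, the QoI is commonly represented by its polynomial chaos (PC) expansion
$$q(Y)=\sum_\alpha c_\alpha\psi_\alpha(Y)$$
in orthonormal Legendre polynomials. For large $d$ there are far more relevant coefficients than affordable simulations, so some structure must be exploited.

The usual structure is sparsity [1]. When the influence of the parameters decays, best $s$-term expansions converge at algebraic rates independent of $d$ [2, 3, 4]. These rates can be attained from samples [5], and they are optimal for the corresponding classes of holomorphic functions [6]; see [7] for noisy data. These results give no rate uniform in $d$ for a medium made of many independent cells of equal contrast.

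Wentz and Doostan [8] proposed a different structure, building on [9]. Their method, GenMod, takes the coefficient vector to lie near the range of an explicit nonlinear map with few inputs, called a generative model. The map predicts the coefficient magnitudes, and the signs are estimated separately. GenMod outperformed sparse methods in their small-sample experiments.

Their recovery theorem is conditional. It concerns the Legendre matrix with random column signs, it includes the distance from the true coefficients to the model, and it presumes that a nonconvex problem has been solved. This leaves open the question behind their work: is there a generative model that provably describes PDE outputs, can provably be fitted, and does better than sparsity can?

### 1.1. Our contribution

We answer this question affirmatively. Let $\theta<1$ be the size of the random part of the operator relative to its deterministic part. We impose no decay condition and no spatial regularity.

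1. **Recovery at polynomial cost (Theorem 1).** We replace the scalar decay rates of GenMod by matrices. For each $\theta<1$, the resulting model can be fitted to accuracy $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)\log d$ evaluations and $\mathrm{poly}(1/\varepsilon)\,d\log d$ operations. The solver is treated as a black box.
2. **A superpolynomial gap (Theorem 2).** Sparsity, magnitude bounds and holomorphy each lead to a worst-case cost of at least $\exp(c\log^2(1/\varepsilon))$. PDE outputs are therefore much easier to learn than the holomorphic functions that usually stand in for them.
3. **The optimal rate (Theorem 3).** For $\theta\le4/9$ and large $d$, the minimax error is $N^{-1/4}$ up to logarithmic factors.

The closest decay-free results that we know come from learning theory. Bounded polynomials of degree $p$ on the Boolean cube can be learned from $O_p(\varepsilon^{-O(p)}\log d)$ samples [10]. For completely bounded multilinear forms, which have the same shape as our model, the bound is $\varepsilon^{-O(p)}\log d$ [11, 12]. A PDE requires $p\asymp\log(1/\varepsilon)$, so these bounds are superpolynomial in $1/\varepsilon$. We replace $\varepsilon^{-O(p)}$ by $2^{O(p)}\varepsilon^{-O(1)}$, in both sample size and running time.

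Section 2 introduces the problems, the model and the algorithm. Section 3 records the earlier ideas and results that we use. Section 4 states the theorems, and Section 5 proves them, with two proofs deferred to the appendices. Section 6 discusses limitations.

## 2. Methods

### 2.1. PDE

Let $a_0$ be a bounded coercive bilinear form, not necessarily symmetric, on a real Hilbert space $\mathcal V$. We use the norm $\|v\|^2=a_0(v,v)$. For $y\in[-1,1]^d$, let $u(y)$ solve
$$a_0(u,v)+\sum_{i=1}^dy_ia_i(u,v)=f(v)\quad\text{for all }v\in\mathcal V,\qquad\text{and set } q(y)=\ell(u(y)).\tag{1}$$
The linear functionals $f$ and $\ell$ are scaled to have norm at most one.

**Assumption 1.** There are $\theta\in(0,1)$ and symmetric positive semidefinite forms $b_i$ such that
$$a_i(u,v)^2\le b_i(u,u)\,b_i(v,v),\qquad \sum_ib_i(v,v)\le\theta\,a_0(v,v).$$

For diffusion with coefficient $\bar a+\sum_iy_i\varphi_i$, take $b_i(u,v)=\int|\varphi_i|\nabla u\cdot\nabla v$. The assumption then follows from the usual uniform ellipticity condition $\sum_i|\varphi_i|\le\theta\bar a$. In the same way, it covers elasticity with a random Young's modulus and diffusion with divergence-free advection. It is inherited by conforming Galerkin discretizations.

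We also consider paraxial waves in an absorbing random medium:
$$\partial_tu=\mathrm i\,\partial_x^2u+\sigma(t)\Big(-1+\mathrm i\theta\sum_iy_i\mathbf 1_{\Omega_i}(x,t)\Big)u,\qquad u(\cdot,0)=1.\tag{2}$$
Here $x\in\mathbb R/\mathbb Z$ and $0<t<t_*$. The function $\sigma\ge0$ is bounded, and the sets $\Omega_i$ partition the region where $\sigma>0$. The QoI is the real or imaginary part of $\int u(x,t_*)\,dx$.

Both problems belong to one class. A *labelled space* is a real Hilbert space $H$ with orthogonal projections $E_1,\dots,E_d$ that have mutually orthogonal ranges and sum to $I$. We write $D(y)=\sum_iy_iE_i$.

**Definition 1.** The class $\mathcal Q_{d,\theta}$ consists of the functions
$$q(y)=q(0)+\big\langle g,\,D(y)\,(I-TD(y))^{-1}h\big\rangle,\tag{3}$$
where $H$ is any labelled space, $\|T\|\le\theta$, and $|q(0)|,\|g\|,\|h\|\le1$.

**Lemma 1.** *The QoIs of (1) under Assumption 1, and those of (2), belong to $\mathcal Q_{d,\theta}$.*

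The proof is in Appendix B. Throughout, we set $M=2(1-\theta)^{-2}$, so that $|q|\le1+(1-\theta)^{-1}\le M$.

### 2.2. Polynomial chaos expansion

Let $L_n$ be the Legendre polynomials normalized by $L_n(1)=1$, so that $|L_n|\le1$ on $[-1,1]$. Put
$$L_\alpha(y)=\prod_iL_{\alpha_i}(y_i),\qquad\omega_\alpha=\prod_i\sqrt{2\alpha_i+1},\qquad\psi_\alpha=\omega_\alpha L_\alpha .$$
We store the coefficients of $q$ in a formal series in $z=(z_1,\dots,z_d)$:
$$F=\sum_\alpha F_\alpha z^\alpha,\qquad F_\alpha=\mathbb E[q(Y)L_\alpha(Y)]=c_\alpha/\omega_\alpha .$$
Series carry the inner product in which the monomials are orthonormal. In particular, $\|F\|\le M$.

Let $\mathcal P_m$ be the space of real homogeneous polynomials of degree $m$, and let $F^{(m)}$ be the component of $F$ in $\mathcal P_m$. The map $\Psi v=\sum_\alpha\omega_\alpha v_\alpha\psi_\alpha$ converts a series back to a function, so $q=c_0+\sum_{m\ge1}\Psi F^{(m)}$. We have
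$$\|\Psi v\|_2\le3^{m/2}\|v\|\quad(v\in\mathcal P_m),\qquad\Big\|\sum_{m>p}\Psi F^{(m)}\Big\|_2\le\frac{\theta^p}{1-\theta}.\tag{4}$$
The first bound follows from $2n+1\le3^n$. For the second, compare the orthogonal projection onto degree at most $p$ with the truncated Neumann series of (3).

### 2.3. Generative model based on matrix products

**Definition 2.** A *chain* of degree $m$ is a polynomial
$$\Phi(z)=W_mD_m(z)W_{m-1}\cdots W_1D_1(z)W_0\in\mathcal P_m.\tag{5}$$
Here $D_j(z)=\sum_iz_iE_{ji}$ acts on a labelled space $H_j$, the maps $W_j:H_j\to H_{j+1}$ are bounded and linear, and $H_0=H_{m+1}=\mathbb R$. The *width* is $\max_j\dim H_j$. The chain is *contractive* if $\|W_j\|\le1$ for all $j$.

At finite width, $D_j(z)$ is a diagonal matrix whose entries are chosen from $z_1,\dots,z_d$, with repetition allowed. We call these choices the *labels*. A sum of chains of one degree is a chain, and the widths add.

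The latent variable of our model consists of a constant $G_0$ and chains $\Phi^{(1)},\dots,\Phi^{(p)}$ of degrees $1,\dots,p$ and width at most $r$. It generates the coefficients
$$G_\alpha=\omega_\alpha\,\Phi^{(|\alpha|)}_\alpha\quad(1\le|\alpha|\le p),\qquad G_\alpha=0\quad(|\alpha|>p).\tag{6}$$
There are $O(p^2r^2)$ real parameters and at most $p^2r$ labels.

**Remark 1.** The polynomial $(\sum_ie^{-g_i}z_i)^m$ is a chain whose matrices have rank one. It generates
$$G_\alpha=\frac{|\alpha|!}{\alpha!}\prod_i(1+2\alpha_i)^{1/2}e^{-g_i\alpha_i}.$$
Up to scale and the form of the algebraic factor, this is the model of [8]. Matrices of higher rank also encode the signs of the coefficients and the cancellations within them.

### 2.4. Algorithm

Given $\varepsilon\in(0,1)$, let $p$ be the least positive integer with $\theta^p/(1-\theta)\le\varepsilon/2$. Set
$$\Lambda=2^pM,\quad\tau=\frac{\varepsilon^2}{8\cdot3^p},\quad\eta=\frac{\tau^2}{4p^23^{p+1}\Lambda^2},\quad t_{\max}=\Big\lceil\frac{4\Lambda^2}\tau\Big\rceil,\quad r_{\max}=\frac{4p3^p\Lambda^2}\eta .$$

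For a current approximation $\hat F\in\mathcal P_m$, define the residual $R=F-\hat F$ and the positive semidefinite form
$$K(v,w)=\sum_{\gamma\in\{0,\dots,p\}^d}3^{-|\gamma|}\langle z^\gamma v,R\rangle\,\langle z^\gamma w,R\rangle .\tag{7}$$
If $K(v,v)$ is small, then no low-degree multiple of $v$ correlates well with the residual. The sum has exponentially many terms, but it can be estimated from pairs of evaluations of $q$. All estimates below are Monte Carlo estimates, constructed in Appendix A.

> **Algorithm 1: ChainMod.**
> 1. Estimate $c_0=\mathbb E\,q(Y)$ by $\hat c_0$, to within $\varepsilon/2$.
> 2. For each $m=1,\dots,p$, start from $\hat F_0=0$. For $t=1,\dots,t_{\max}$, set
> $$\Phi_t=\mathrm{Sweep}(m,\hat F_{t-1}),\qquad\hat F_t=(\Phi_1+\dots+\Phi_t)/t .$$
> Call the last iterate $\hat F^{(m)}$.
> 3. Return $\hat c_0,\hat F^{(1)},\dots,\hat F^{(p)}$.

The subroutine maintains a column vector $e=(e_a)$ of polynomials. These are stored as matrix products and are never expanded into monomials.

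> **Algorithm 2: Sweep$(m,\hat F)$.**
> 1. Set $e=(1)$.
> 2. For $j=1,\dots,m$:
>    - (a) For each $i\le d$, estimate $K_i=(K(z_ie_a,z_ie_b))_{a,b}$ by a symmetric matrix $\hat K_i$, to within $\eta$. Let the columns of $Q_i$ be orthonormal eigenvectors of $\hat K_i$ for all eigenvalues exceeding $2\eta$.
>    - (b) Stack the vectors $z_iQ_i^Te$, $i=1,\dots,d$, into a vector $\tilde e$.
>    - (c) Estimate the Gram matrix $B$ of $\tilde e$ by a symmetric matrix $\hat B$, to within $1$. Replace $e$ by $(\hat B+2I)^{-1/2}\tilde e$.
> 3. Estimate $\lambda=(\langle e_a,R\rangle)_a$ by $\hat\lambda$, to within $\eta$. Return $\Lambda\hat\lambda^Te/|\hat\lambda|$, or $0$ if $\hat\lambda=0$.

Empty vectors are allowed and produce the output $0$. The sweep aborts and returns $0$ if $\tilde e$ has more than $r_{\max}$ entries, or if $\hat B+2I$ is not positive definite.

### 2.5. Notational notes

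The letter $C$ denotes an absolute constant that may change between occurrences. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ of functions refer to the uniform probability measure. Matrix tolerances are in operator norm, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

We count operations in real arithmetic with access to uniform random numbers. A symmetric $n\times n$ eigendecomposition is charged $O(n^3)$ operations. Finally,
$$n_\varepsilon=\Big(\frac{2}{(1-\theta)\varepsilon}\Big)^{1/(1-\theta)} .$$

## 3. Previous Theoretical Results

### 3.1. Related constructions

Formula (3) is a transfer-function realization of the kind studied by Agler [13]. Contractive chains arise as the completely bounded forms of quantum query complexity [14]. Tensor trains with one core per order of differentiation are used for PDE surrogates in [15], where they are fitted to derivative probes. Our use of Rodrigues' formula follows [4], and our compression argument adapts the tensor-train SVD [16].

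Growing a short list of candidates one step at a time goes back to [17, 18]. Retaining dominant eigenspaces during a sweep is used to learn matrix product states in [19]. There, the sites have a known order and each occurs once. In (5), a variable may occur at any position, and only the sum over all orderings is observed. The form (7) and step 2(c) address this difficulty. Without step 2(c), our bounds would contain $p!$, which is not polynomial in $1/\varepsilon$.

The outer loop of Algorithm 1 is the relaxed greedy iteration of [20]; see [21] for related boosting of matrix product state learners. Moment matching on roots of unity, which we use in Appendix A, also appears in [22]. Our wave example implements a version of $k$-fold forrelation [23] through the Talbot effect [24]. The lower bound for holomorphic functions uses random multilinear forms of Kahane–Salem–Zygmund type [25].

### 3.2. Inequalities used in the proofs

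**Hypercontractivity.** The result of Janson and Beckner for the Poisson semigroup on $S^2$ [26, 27], applied to zonal functions, gives
$$\Big\|\sum_n3^{-n/2}a_n\psi_n\Big\|_4\le\Big(\sum_na_n^2\Big)^{1/2}.$$
This inequality tensorizes by Minkowski's inequality. Together with (4), it yields
$$\|\Psi v\|_4\le3^m\|v\|,\qquad v\in\mathcal P_m.\tag{8}$$

**Median of means** [28]. The mean of a random variable with variance at most $V$ can be estimated to within $t$, with failure probability at most $\delta$, from $C(1+V/t^2)\log(2/\delta)$ independent copies.

**Gaussian matrices** [29]. An $n\times n$ matrix with independent standard Gaussian entries has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.

## 4. Main Theoretical Results

### 4.1. Recovery with the generative model

**Theorem 1.** *Let $\theta,\varepsilon,\delta\in(0,1)$ and $q\in\mathcal Q_{d,\theta}$. Algorithm 1 can be run with at most*
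$$N=n_\varepsilon^{\,C}\log(2d/\delta)$$
*evaluations of $q$, at random points drawn in advance. Given these points and values, it performs at most $n_\varepsilon^{\,C}\,d\log(2d/\delta)$ operations and returns a latent variable of width at most $n_\varepsilon^{\,C}$. With probability at least $1-\delta$, the generated coefficients satisfy*
$$\Big(\sum_\alpha(c_\alpha-G_\alpha)^2\Big)^{1/2}=\Big\|q-\sum_\alpha G_\alpha\psi_\alpha\Big\|_2\le\varepsilon .$$

The proof rests on three lemmas. The first shows that the model is exact when the width is unrestricted.

**Lemma 2.** *Let $\rho>1$ solve $\rho+\rho^{-1}=2/\theta$. For $q\in\mathcal Q_{d,\theta}$ and $m\ge1$, the polynomial $F^{(m)}$ is $M\rho^{1-m}$ times a contractive chain.*

The second shows that a sweep finds a narrow chain that correlates with the residual almost as well as $F^{(m)}$ does.

**Lemma 3.** *Let $1\le m\le p$, and let $\hat F\in\mathcal P_m$ satisfy $\|\hat F\|\le\Lambda$. As long as its estimates meet their tolerances, Algorithm 2 does not abort, and all entries of $e$ and $\tilde e$ have norm at most one. If all estimates meet their tolerances, the output $\Phi$ is a chain of width at most $r_{\max}$ with*
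$$\|\Phi\|\le\Lambda,\qquad\langle F^{(m)}-\Phi,\;F^{(m)}-\hat F\rangle\le\tau .$$

The third supplies the estimates.

**Lemma 4.** *Let $\hat F$ be as in Lemma 3, and let $v,w\in\mathcal P_j$, $j\le m$, have norm at most one. Each of $K(v,w)$, $\langle v,w\rangle$ and $\langle v,R\rangle$ has an unbiased estimator with variance at most $C^pM^2$.*

*One draw evaluates $q$ at a random pair of points whose law depends only on $d$ and $p$. It also evaluates $v,w,\hat F$ at a bounded number of auxiliary points. These auxiliary points do not depend on $v$ or $w$, and are generated in $O(dp^4)$ operations.*

### 4.2. Limits of sparsity, magnitude bounds and holomorphy

Let $\mathcal H_{d,\theta}$ be the set of real functions on $[-1,1]^d$ with a holomorphic extension to $\{z:|z_i|<1/\theta\}$ that is bounded by one. By (3), $\mathcal Q_{d,\theta}$ lies in a multiple of $\mathcal H_{d,\theta'}$ for each $\theta'\in(\theta,1)$, and the multiple does not depend on $d$.

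In all our lower bounds, algorithms may be randomized, may choose their points adaptively, and may return any function in $L^2$.

**Theorem 2.** *Let $\theta\in(0,1)$, let $k\ge4$ be an integer, and put*
$$d=k2^k,\qquad\varepsilon=(\theta/20)^k,\qquad s=2^{k^2}/4 .$$

*(a) There is a QoI $q$ of (2) such that every Legendre expansion with at most $s$ terms has $L^2$ error greater than $\varepsilon$.*

*(b) Consider the functions whose Legendre coefficients are bounded in magnitude by those of this $q$. Every algorithm using at most $s$ evaluations has error greater than $\varepsilon$, with probability at least $0.8$, on one of these functions.*

*(c) The conclusion of (b) also holds for $\mathcal H_{d,\theta}$.*

For fixed $\theta$, we have $s\ge\exp(c\log^2(1/\varepsilon))$ with $c=c(\theta)>0$, while $d$ is polynomial in $1/\varepsilon$. Theorem 1 therefore recovers the function in (a) in superpolynomially less time than it takes to write down any equally accurate sparse expansion.

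### 4.3. Independent samples and the optimal rate

ChainMod uses correlated pairs of uniform points. If running time is disregarded, independent points suffice.

**Theorem 3.** *Let $q\in\mathcal Q_{d,\theta}$ be observed at $N\ge2$ independent uniform points, and let $\delta\in(0,1)$.*

*(a) For all $\theta,\varepsilon\in(0,1)$, there is an estimator with $\|q-\hat q\|_2\le\varepsilon$ with probability at least $1-\delta$, provided that $N\ge n_\varepsilon^{\,C}\log(2d/\delta)$.*

*(b) If $\theta\le4/9$, there is an estimator such that, with probability at least $1-\delta$,*
$$\|q-\hat q\|_2\le C\log(N)\Big(\frac{\log(Nd/\delta)}N\Big)^{1/4}.$$

*(c) Conversely, let $\theta\in(0,1)$, $N\ge160$ and $d\ge4\sqrt N$. Every algorithm using $N$ evaluations, however chosen, has error at least $\theta^2N^{-1/4}/100$, with probability at least $0.8$, on some problem (1) satisfying Assumption 1.*

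The upper bounds use the following compression estimate, which does not involve $d$.

**Lemma 5.** *For every contractive chain $\Phi$ of degree $m$ and every integer $r\ge1$, there is a contractive chain $\Phi'$ of width at most $r$ with*
$$\|\Phi-\Phi'\|\le m^{3/2}2^{m/2}r^{-1/2}.$$

## 5. Proofs

### 5.1. Structure of the coefficients

*Proof of Lemma 2.* Put $s_i=\sqrt{(1-y_i^2)/2}$. Rodrigues' formula and integration by parts give
$$F_\alpha=\mathbb E\Big[\frac{\partial^\alpha q(Y)}{\alpha!}\prod_is_i^{2\alpha_i}\Big].$$
Thus $F^{(m)}(z)$ is the mean over $y$ of the degree-$m$ Taylor term of $q$ at $y$, evaluated at the increment $(s_i^2z_i)_i$.

Write $D=D(y)$, $S=D(s)$ and $A=(I-TD)^{-1}$. For a small operator increment $X$,
$$(D+X)(I-T(D+X))^{-1}-DA=(I-DT)^{-1}X\sum_{n\ge0}(ATX)^nA .$$
Taking $X=SD(z)S$, we obtain
$$F^{(m)}(z)=\mathbb E\big\langle\tilde g,\;D(z)(\tilde TD(z))^{m-1}\tilde h\big\rangle,$$
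where
$$\tilde g=S(I-T^*D)^{-1}g,\qquad\tilde T=SATS,\qquad\tilde h=SAh .$$
This is a chain on the labelled space $L^2([-1,1]^d;H)$, and $\|\tilde g\|\,\|\tilde h\|\le(1-\theta)^{-2}\le M$. It remains to show that $\|\tilde T\|\le1/\rho$ at each $y$.

Maximizing a quadratic in $|y_i|$ shows that
$$|y_i|+\rho s_i^2\le(\rho+\rho^{-1})/2=1/\theta .\tag{9}$$
Given $w\in H$, let $x=ATSw$, so that $x=T(Dx+Sw)$. Write $x_i=E_ix$ and $w_i=E_iw$. By Cauchy–Schwarz and (9),
$$\|x\|^2\le\theta^2\sum_i\|y_ix_i+s_iw_i\|^2\le\theta\sum_i\big(|y_i|\,\|x_i\|^2+\rho^{-1}\|w_i\|^2\big).$$
By (9) again, $1-\theta|y_i|\ge\theta\rho s_i^2$. Hence $\theta\rho\|Sx\|^2\le\theta\rho^{-1}\|w\|^2$. Since $Sx=\tilde Tw$, the bound follows. ∎

Lemmas 3 and 5 share an identity. For polynomials with coefficients in a Hilbert space, define
$$\|U\|^2=\sum_\beta\|U_\beta\|^2,\qquad[U,V]=\sum_{\beta,\gamma}\langle U_\beta,V_\gamma\rangle z^{\beta+\gamma}.$$
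Multiplication by $D(z)$ preserves this norm, because the $E_i$ have orthogonal ranges. In particular, the norm of a chain is at most $\prod_j\|W_j\|$.

For a contractive chain (5), put
$$V_j=W_j^*D_{j+1}(z)W_{j+1}^*\cdots D_m(z)W_m^*,\qquad\text{so that }\|V_j\|\le1.$$
Suppose that we start from $U_0=\kappa W_0$, with $\kappa\in\mathbb R$, and discard a part of the product at each step:
$$U_j=W_j\Big(D_j(z)U_{j-1}-\sum_i\Delta_{ji}\Big).$$
If each $\Delta_{ji}$ has coefficients in the range of $E_{ji}$, then telescoping gives
$$\kappa\Phi-U_m=\sum_{j=1}^m\sum_{i=1}^d[\Delta_{ji},E_{ji}V_j].\tag{10}$$

*Proof of Lemma 5.* Take $\kappa=1$. We construct $U_j$ inductively, with $\|U_j\|\le1$.

Regard $E_{ji}U_{j-1}$ as the linear map $\mathcal P_{j-1}\to E_{ji}H_j$ that sends each monomial to its coefficient. The squared singular values of these $d$ maps sum to at most one. Retain the $r$ largest nonzero singular values overall, or all of them if there are fewer. Let $\Pi_j$ be the orthogonal projection onto the corresponding left singular vectors.

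Then $\Pi_j$ commutes with every $E_{ji}$, and each map $X_i=(I-\Pi_j)E_{ji}U_{j-1}$ has operator norm at most $r^{-1/2}$. Set $\Delta_{ji}=z_iX_i$, so that $U_j=W_jD_j(z)\Pi_jU_{j-1}$. The polynomial $\Phi'=U_m$ is a contractive chain on the ranges of the $\Pi_j$.

For fixed $j$,
$$\sum_{i,\beta,\gamma}\big\langle(X_i)_\beta,\,E_{ji}(V_j)_\gamma\big\rangle^2\le\frac1r\sum_i\|E_{ji}V_j\|^2\le\frac1r .$$
A monomial of degree $m$ has at most $m2^m$ factorizations $z_iz^\beta z^\gamma$. By Cauchy–Schwarz, the $j$th term of (10) therefore has norm at most $(m2^m/r)^{1/2}$. Summing over $j$ finishes the proof. ∎

### 5.2. Analysis of the algorithm

*Proof of Lemma 3.* We have $\|R\|\le2\Lambda$. Two properties of $K$ are needed. First, Cauchy–Schwarz gives
$$|\langle vw,R\rangle|\le3^{p/2}K(v,v)^{1/2}\|w\|,\qquad v\in\mathcal P_j,\ w\in\mathcal P_{m-j}.\tag{11}$$
Second, at most $2^{|\alpha|}$ multi-indices $\beta$ satisfy $\beta\le\alpha$, so
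$$\sum_{|\beta|=j}K(z^\beta,z^\beta)\le\sum_\alpha2^{|\alpha|}3^{j-|\alpha|}R_\alpha^2\le4\cdot3^p\Lambda^2.\tag{12}$$

*Step 1: the vectors stay short.* The tolerance in step 2(c) gives
$$B+I\preceq\hat B+2I\preceq B+3I.\tag{13}$$
Thus $\hat B+2I$ is positive definite, and the Gram matrix of $e$ is always at most $I$. Equivalently, $\|x^Te\|\le|x|$ for all $x$. This bounds the entries of $e$ and $\tilde e$ by one, and the output by $\Lambda$.

It also gives, at stage $j$,
$$\sum_i\operatorname{tr}K_i\le\sum_i\sum_{|\beta|=j-1}K(z_iz^\beta,z_iz^\beta)\le4p3^p\Lambda^2.$$
The last inequality uses (12) and the fact that each monomial occurs at most $p$ times. Every retained eigenvector $x$ satisfies $x^TK_ix>\eta$, so at most $r_{\max}$ eigenvectors are retained in total.

Each stage multiplies $e$ by a constant matrix, a diagonal matrix of variables, and another constant matrix. The output is therefore a chain of width at most $r_{\max}$.

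*Step 2: following the true chain.* By Lemma 2, $F^{(m)}$ is $M$ times a contractive chain. We apply (10) to that chain, with $\kappa=M$. We shall arrange that, after stage $j$,
$$U_j=X_je,\qquad\|X_j\|_{\rm HS}\le2^jM,$$
for a constant linear map $X_j$ into $H_{j+1}$. This holds initially with $X_0=MW_0$.

Let $e$ be the vector at the start of stage $j$. Abbreviate $X=X_{j-1}$ and $E_i=E_{ji}$, and define
$$\Delta_{ji}=z_iE_iX(I-Q_iQ_i^T)e .$$
The part that is kept is
$$\sum_iz_iE_iXQ_iQ_i^Te=X'\tilde e,\qquad X'=(E_1XQ_1,\dots,E_dXQ_d).$$
The $E_i$ have orthogonal ranges, and the Gram matrix of $e$ is at most $I$. Hence both $\|X'\|_{\rm HS}$ and $\|X'\tilde e\|$ are at most $\|X\|_{\rm HS}$.

Take $X_j=W_jX'(\hat B+2I)^{1/2}$, so that $U_j=X_je$ for the updated $e$. Since $\|X'\tilde e\|^2=\operatorname{tr}(X'BX'^*)$, inequality (13) gives
$$\|X_j\|_{\rm HS}^2\le\|X'\tilde e\|^2+3\|X'\|_{\rm HS}^2\le4\|X\|_{\rm HS}^2 .$$
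This completes the induction.

*Step 3: the discarded parts.* If $x$ is orthogonal to the columns of $Q_i$, then $x^TK_ix\le3\eta|x|^2$. Expand $\Delta_{ji}$ and $E_iV_j$ in an orthonormal basis of $H_j$. Each coordinate of $\Delta_{ji}$ has the form $z_ix^Te$ with such an $x$.

Applying (11) to each coordinate, and then Cauchy–Schwarz, we obtain
$$\sum_i\big|\langle[\Delta_{ji},E_iV_j],R\rangle\big|\le\sqrt{3^{p+1}\eta}\,\sum_i\|E_iX\|_{\rm HS}\|E_iV_j\|\le\sqrt{3^{p+1}\eta}\;\Lambda .$$
By (10) and the choice of $\eta$, it follows that $|\langle F^{(m)}-U_m,R\rangle|\le\tau/2$.

*Step 4: the output.* By Step 2, $U_m=x^Te$ for some $x$ with $|x|\le\Lambda$. Therefore
$$\langle\Phi,R\rangle\ge\Lambda(|\lambda|-2\eta)\ge\langle U_m,R\rangle-2\Lambda\eta\ge\langle F^{(m)},R\rangle-\tau ,$$
where we used $2\Lambda\eta\le\tau/2$. Since $F^{(m)}-\Phi$ lies in $\mathcal P_m$, its inner product with $R$ equals its inner product with $F^{(m)}-\hat F$. ∎

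*Proof of Theorem 1.* Suppose first that all estimates meet their tolerances. Every $\hat F_t$ is then an average of polynomials of norm at most $\Lambda$, so Lemma 3 applies at every iteration. We have
$$t(F^{(m)}-\hat F_t)=(t-1)(F^{(m)}-\hat F_{t-1})+(F^{(m)}-\Phi_t).$$
Taking squared norms gives
$$t^2\|F^{(m)}-\hat F_t\|^2\le(t-1)^2\|F^{(m)}-\hat F_{t-1}\|^2+2(t-1)\tau+4\Lambda^2 .$$
Summing over $t$ yields $\|F^{(m)}-\hat F^{(m)}\|^2\le\tau+4\Lambda^2/t_{\max}\le2\tau$. By orthogonality and (4), the total squared error is at most
$$\frac{\varepsilon^2}4+2\tau\sum_{m=1}^p3^m+\frac{\varepsilon^2}4\le\varepsilon^2 .$$

We now bound the cost. Since $\log(1/\theta)\ge1-\theta$, we have $p\le1+\log n_\varepsilon$. Thus $C^p$, $M$, $1/\eta$, $t_{\max}$ and $r_{\max}$ are all bounded by absolute powers of $n_\varepsilon$. So are the output width $t_{\max}r_{\max}$ and the number of estimation steps.

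Each step involves at most $dr_{\max}^2$ scalars, and it suffices to estimate each to within $\eta/r_{\max}$. Give each step a fresh batch of draws from Lemma 4, shared by all its scalars, and apply the median of means. For $c_0$, use the values $q(Y)$ directly.

Conditional on the success of the earlier steps, Lemma 3 supplies the hypotheses of Lemma 4. By a union bound, batches of size $n_\varepsilon^{\,C}\log(2d/\delta)$ make the total failure probability at most $\delta$.

The law of the evaluation points depends only on $d$ and $p$, so all of them can be drawn in advance. Polynomials are evaluated through their matrix products. Each draw is therefore processed in at most $d\,n_\varepsilon^{\,C}$ operations, and the same bound covers the eigendecompositions. ∎

### 5.3. Lower bounds

We use a standard Gaussian argument.

**Lemma 6.** *Let $\mathcal A$ be a set of $P\ge320$ multi-indices, let $\xi\in\mathbb R^{\mathcal A}$ be standard Gaussian, and let $\kappa>0$. Suppose that $\kappa\sum_{\alpha\in\mathcal A}\xi_\alpha\psi_\alpha$ belongs to a class $\mathcal F$ with probability at least $0.9$. Then every algorithm using at most $P/2$ evaluations has error greater than $\kappa\sqrt P/2$, with probability at least $0.8$, on some member of $\mathcal F$.*

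*Proof.* Fix the internal randomness of the algorithm. Each evaluation is a linear functional of $\xi$ determined by the earlier values. By induction on the number of evaluations, the component of $\xi$ in their common kernel is standard Gaussian conditional on the data. This kernel has dimension at least $P/2$.

The squared distance from that component to any fixed vector is noncentral chi-squared, with mean $\mu\ge P/2$ and variance at most $4\mu$. By Chebyshev's inequality, it exceeds $P/4$ with probability at least $1-32/P\ge0.9$.

Hence, with probability at least $0.8$, the random function lies in $\mathcal F$ and the error exceeds $\kappa\sqrt P/2$. Averaging over $\xi$ gives the required member. ∎

*Proof of Theorem 2.* Let $n=2^k$.

(a) Divide the circle into $n$ equal cells. Take $k$ time intervals of length $\nu$, called screens, separated by gaps of length $1/(4\pi n)$. The first begins at $0$ and the last ends at $t_*$. Let $\sigma=1/\nu$ on the screens and $\sigma=0$ elsewhere. Assign a parameter $y_{j,a}$ to cell $a$ of screen $j$.

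Across a gap, the Fourier mode $e^{2\pi\mathrm ilx}$ is multiplied by $e^{-\mathrm i\pi l^2/n}$. As $n$ is even, this multiplier is $n$-periodic in $l$. The propagator is therefore a combination of the translations by $a/n$, with weights
$$\frac1n\sum_{l=0}^{n-1}e^{-\mathrm i\pi l^2/n+2\pi\mathrm ial/n}.$$
Expanding the squared modulus of this Gauss sum shows that each weight has modulus $n^{-1/2}$. On functions that are constant on the cells, the propagator thus acts as a matrix $U$ with all entries of modulus $n^{-1/2}$.

Across screen $j$, the propagator is $\exp(\mathrm i\nu\partial_x^2+A_j)$, where $A_j$ multiplies cell $a$ by $-1+\mathrm i\theta y_{j,a}$. It is a contraction. As $\nu\to0$, it converges strongly to $e^{A_j}$, by termwise convergence of its Dyson series. Hence $\int u(x,t_*)\,dx$ converges, pointwise and boundedly in $y$, to
$$\frac{e^{-k}}n\sum_{a_1,\dots,a_k}\ \prod_{j=1}^ke^{\mathrm i\theta y_{j,a_j}}\prod_{j=1}^{k-1}U_{a_{j+1}a_j}.$$

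Only one term of this sum contributes to the coefficient of $\prod_j\psi_1(y_{j,a_j})$. Moreover,
$$e^{-1}\big|\mathbb E[\psi_1(Y_1)e^{\mathrm i\theta Y_1}]\big|=e^{-1}\sqrt3\,\mathbb E[Y_1\sin\theta Y_1]\ge\frac{\theta\sin1}{e\sqrt3}>\frac\theta6 .$$
For small $\nu$, all $n^k$ of these coefficients therefore have modulus greater than $(\theta/6)^kn^{-(k+1)/2}$. Passing to the real or the imaginary part, we find a set $\mathcal A$ of $n^k/2$ indices on which
$$|c_\alpha|\ge\mu:=2^{-1/2}(\theta/6)^kn^{-(k+1)/2}.$$
An expansion with at most $s=n^k/4$ terms misses at least $n^k/4$ of them. Its error is at least $\mu n^{k/2}/2=8^{-1/2}(\theta/(6\sqrt2))^k$, which exceeds $\varepsilon$.

(b) Apply Lemma 6 to this $\mathcal A$, with $\kappa=2\mu/(3k)$. The magnitude bounds hold unless some $|\xi_\alpha|$ exceeds $3k/2$. That event has probability at most $n^ke^{-9k^2/8}<0.1$. The resulting error bound is $(\theta/(6\sqrt2))^k/(6k)$, which exceeds $\varepsilon$ for $k\ge4$.

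(c) Let $\Xi(y)=\sum\xi_{a_1\dots a_k}\prod_jy_{j,a_j}$, with independent standard Gaussian coefficients. At each of the $2^{nk}$ vertices of the cube, $\Xi$ is Gaussian with variance $n^k$. A union bound shows that, with probability at least $0.9$, we have $|\Xi|\le b:=3\sqrt{nk}\,n^{k/2}$ at every vertex. By multilinearity, this bound then holds on the whole cube.

Splitting each block of variables into real and imaginary parts gives $(\theta/2)^k\Xi/b\in\mathcal H_{d,\theta}$. Apply Lemma 6 with $P=n^k$ and $\kappa=(\theta/(2\sqrt3))^k/b$. The error bound is $(\theta/(2\sqrt6))^k/(6\sqrt k)$, which exceeds $\varepsilon$. ∎

### 5.4. Results for independent samples

*Proof of Theorem 3.* In this proof, $p$ and $r$ are free parameters.

*A finite model.* Let $\mathcal N_{p,r}$ consist of the functions
$$Mc+\sum_{m=1}^pM\rho^{1-m}\Psi\Phi^{(m)},$$
where each chain uses the spaces $\mathbb R^r$ with arbitrary labels. The number $c$ and all the matrices range over fixed $r^{-1/2}$-nets of their unit balls in operator norm. The volume bound for nets gives
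$$\log|\mathcal N_{p,r}|\le Cp^2r^2\log(2rd).\tag{14}$$

Apply Lemmas 2 and 5, pad the matrices with zeros, and round them to the nets. Rounding changes a contractive chain by at most $(m+1)r^{-1/2}$. We obtain $\phi\in\mathcal N_{p,r}$ whose constant term is within $Mr^{-1/2}$ of $c_0$, and for which
$$\|F^{(m)}-M\rho^{1-m}\Phi^{(m)}\|\le3M\rho^{1-m}m^{3/2}2^{m/2}r^{-1/2},\qquad m\le p.\tag{15}$$

*Selection.* For a threshold $t>0$, let $\pi_t(\phi)=\mathbb P(|\phi(Y)-q(Y)|>t)$. Let $\hat\phi$ minimize the empirical version of $\pi_t$ over a finite set $\mathcal N$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every empirical value differs from $\pi_t(\phi)$ by at most $\pi_t(\phi)/2+C\log(2|\mathcal N|/\delta)/N$. On that event,
$$\pi_t(\hat\phi)\le3\min_{\phi\in\mathcal N}\pi_t(\phi)+\frac{C\log(2|\mathcal N|/\delta)}N.\tag{16}$$

(a) By (4) and (15),
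$$\|q-\phi\|_2\le C^pMr^{-1/2}+\frac{\theta^p}{1-\theta}.$$
We can make this at most $\varepsilon^2/(20M)$ with $p\le C\log n_\varepsilon$ and $r\le n_\varepsilon^{\,C}$. For $t=\varepsilon/2$, Markov's inequality then gives $\pi_t(\phi)\le\varepsilon^2/(100M^2)$.

Let $\hat q$ be $\hat\phi$ clipped to $[-M,M]$. Then $\|q-\hat q\|_2^2\le t^2+4M^2\pi_t(\hat\phi)$, and the claim follows from (14) and (16).

(b) The classes increase with $\theta$, so we may take $\theta=4/9$. Then $|q|\le4$ and $\rho=(9+\sqrt{65})/4>\sqrt{18}$. Choose $p=\lceil\log_2(2r)\rceil$. By (8), (15) and Lemma 2,
$$\|q-\phi\|_4\le Cr^{-1/2}\Big(1+\sum_{m\ge1}m^{3/2}\Big(\frac{\sqrt{18}}\rho\Big)^m\Big)+C\sum_{m>p}\Big(\frac3\rho\Big)^m\le Cr^{-1/2}.\tag{17}$$

Define $\epsilon>0$ by $\epsilon^4=\log^2(N)\log(Nd/\delta)/N$. If $\epsilon\ge1$, the estimator $0$ suffices. Otherwise, let $t_j=2^{2-j}$, and let $J\le C\log N$ be the first index with $t_J\le\epsilon$.

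For $1\le j\le J$, select $\hat\phi_j$ using the threshold $t_j$, the width $r_j=\lceil4/(t_j\epsilon)\rceil$, the corresponding $p$, and the failure probability $\delta/J$. Note that $r_j\le C\sqrt N$. By (14), (16), (17) and Markov's inequality, with probability at least $1-\delta$,
$$\pi_{t_j}(\hat\phi_j)\le\frac C{r_j^2t_j^4}+Cr_j^2\epsilon^4\le\frac{C\epsilon^2}{t_j^2}\qquad\text{for all }j .$$

We combine these fits pointwise. Set $\hat q_0=0$, and let $\hat q_j(y)$ be the point nearest to $\hat\phi_j(y)$ in the interval with center $\hat q_{j-1}(y)$ and radius $t_{j-1}$.

Fix $y$. If $|\hat\phi_l-q|\le t_l$ for all $l\le j$, then $|\hat q_j-q|\le t_j$, by induction. If $j$ is the first index with $|\hat\phi_j-q|>t_j$, then
$$|\hat q_J-q|\le t_{j-1}+\sum_{l\ge j-1}t_l=6t_j .$$
Consequently,
$$\|\hat q_J-q\|_2^2\le t_J^2+36\sum_{j=1}^Jt_j^2\,\pi_{t_j}(\hat\phi_j)\le CJ\epsilon^2 ,$$
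which is the stated bound.

(c) Let $n=\lceil\sqrt{2N}\rceil$, so that $2n\le d$, and let $W$ be an $n\times n$ contraction. Take $\mathcal V=\mathbb R\times\mathbb R^n\times\mathbb R$, with elements $(u',u,u'')$, and let $a_0$ be the Euclidean inner product. Let $f$ read the first coordinate and $\ell$ the last. For $i\le n$, set
$$a_i=-\frac\theta{2\sqrt n}\,u'v_i,\qquad a_{n+i}=-\frac\theta{2\sqrt n}\,(Wu)_i\,v'',$$
and let the remaining forms vanish.

Assumption 1 holds with the quadratic forms
$$b_i=\frac\theta2\Big(\frac{u'^2}n+u_i^2\Big),\qquad b_{n+i}=\frac\theta2\Big((Wu)_i^2+\frac{u''^2}n\Big).$$
The system is triangular, and its QoI is $\frac{\theta^2}{4n}\sum_{i,j}W_{ij}\,y_{n+i}y_j$.

Take $W=\xi/(3\sqrt n)$ with $\xi$ standard Gaussian. This is a contraction with probability at least $0.9$. Lemma 6, with $P=n^2$ and $\kappa=\theta^2/(36n^{3/2})$, gives the error bound $\theta^2/(72\sqrt n)\ge\theta^2N^{-1/4}/100$. ∎

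## 6. Discussion

These results confirm the premise of [8], that a nonlinear model for PC coefficients can do better than sparsity. They also show what such a model must capture. Wentz and Doostan suggested using their decay formula only as a bound on the magnitudes. By Theorem 2(b), even the tightest such bounds cannot by themselves give polynomial cost over our class. The gain comes from algebraic relations among the signed coefficients.

Several limitations remain.

- The constant $C$ in Theorem 1 is large, and we have not optimized it. We report no numerical experiments, so the practical value of ChainMod is untested.
- The upper bounds cover scalar diffusion, but the separation from sparsity is proved for the wave equation (2). We do not claim that separation for diffusion.
- Theorem 3(c) concerns the whole class. Particular equations may allow faster rates.
- The estimators of Theorem 3 use exhaustive search. We do not know whether polynomial running time is possible with independent samples, or what the optimal exponent is for $\theta>4/9$.
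- Nonlinear equations, such as the cavity flows in [8], lie outside our assumptions.

## References

[1] A. Doostan, H. Owhadi. A non-adapted sparse approximation of PDEs with stochastic inputs. *J. Comput. Phys.* 230 (2011).

[2] A. Cohen, R. DeVore, C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Anal. Appl.* 9 (2011).

[3] A. Chkifa, A. Cohen, C. Schwab. Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs. *J. Math. Pures Appl.* 103 (2015).

[4] M. Bachmayr, A. Cohen, G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients. arXiv:1509.07045.

[5] B. Adcock, S. Brugiapaglia, N. Dexter, S. Moraga. On efficient algorithms for computing near-best polynomial approximations to high-dimensional, Hilbert-valued functions from limited samples. arXiv:2203.13908.

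[6] B. Adcock, N. Dexter, S. Moraga. Optimal approximation of infinite-dimensional holomorphic functions II: recovery from i.i.d. pointwise samples. arXiv:2310.16940.

[7] L. D. Hoang, S. Wang, J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.

[8] J. Wentz, A. Doostan. GenMod: A generative modeling approach for spectral representation of PDEs with random inputs. arXiv:2201.12973.

[9] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. *ICML* (2017).

[10] A. Eskenazis, P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *STOC* (2022).

[11] S. Arunachalam, A. Dutt, F. Escudero Gutiérrez, C. Palazuelos. Learning low-degree quantum objects. arXiv:2405.10933.

[12] F. Escudero Gutiérrez, M. Saucedo, C. Palazuelos. Optimal inequalities for completely bounded polynomials and the limitations of quantum query algorithms. arXiv:2609.05201.

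[13] J. Agler. On the representation of certain holomorphic functions defined on a polydisc. *Oper. Theory Adv. Appl.* 48 (1990).

[14] S. Arunachalam, J. Briët, C. Palazuelos. Quantum query algorithms are completely bounded forms. *SIAM J. Comput.* 48 (2019).

[15] N. Alger, B. Christierson, P. Chen, O. Ghattas. Tucker tensor train Taylor series. arXiv:2603.21141.

[16] I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33 (2011).

[17] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC* (1989).

[18] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22 (1993).

[19] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. arXiv:2411.04283.

[20] L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* 20 (1992).

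[21] S. Arunachalam, A. Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425.

[22] L. Becker, O. Klein, J. Slote, A. Volberg, H. Zhang. Dimension-free discretizations of the uniform norm by small product sets. arXiv:2310.07926.

[23] S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *STOC* (2015).

[24] M. Berry, S. Klein. Integer, fractional and fractal Talbot effects. *J. Mod. Opt.* 43 (1996).

[25] J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press (1985).

[26] S. Janson. On hypercontractivity for multipliers on orthogonal polynomials. *Ark. Mat.* 21 (1983).

[27] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci. USA* 89 (1992).

[28] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19 (2019).

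[29] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I (2001).

## Appendix A. Additional algorithmic detail

*Proof of Lemma 4.*

*Evaluation points.* For $0\le a,b\le p$ and $y,y'\in[-1,1]$, let
$$k_{ab}(y,y')=\sum_{n=0}^p3^{-n}L_{a+n}(y)L_{b+n}(y').$$
Then $|k_{ab}|\le3/2$ and $k_{00}\ge1/2$. Relative to the uniform measure on the square, $k_{00}$ is a probability density with uniform marginals. Draw the coordinate pairs $(Y_i,Y_i')$ independently from this density, for instance by rejection sampling. The QoI is evaluated at $Y$ and $Y'$.

*Auxiliary points.* Let $\mathbb U$ be the set of $(4p+1)$th roots of unity. Suppose that real numbers $\mu_{ab}$, $0\le a,b\le p$, satisfy $\mu_{00}=1$ and $|\mu_{ab}|\le3^{a+b}$. The function
$$1+2\operatorname{Re}\sum_{(a,b)\ne(0,0)}18^{-a-b}\mu_{ab}\,\zeta^a\zeta'^b$$
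is positive, because $2((6/5)^2-1)<1$. It is therefore a probability density relative to the uniform measure on $\mathbb U^2$. Under this density,
$$\mathbb E[\zeta^a\zeta'^b]=18^{-a-b}\mu_{ab},\qquad0\le a,b\le p .$$
Setting $\mu_{ab}=0$ for $b>0$ gives a univariate version.

Given $(Y,Y')$, use this construction independently in each coordinate, and independently for each of the following:

- $(\zeta_i,\zeta_i')$, with $\mu_{ab}=(k_{ab}/k_{00})(Y_i,Y_i')$;
- $\xi_i$, with $\mu_{a0}=(2a+1)L_a(Y_i)$;
- $\xi_i'$, with $\mu_{a0}=(2a+1)L_a(Y_i')$;
- $\chi_i$, with $\mu_{a0}=L_a(Y_i)$.

This takes $O(dp^4)$ operations. In every case, $\mu_{a0}$ and $\mu_{0a}$ have mean zero for $a\ge1$. Hence each of $\zeta,\zeta',\xi,\xi',\chi$ is marginally uniform on $\mathbb U^d$.

*Means.* Define
$$\varrho=q(Y)-18^m\hat F(\xi),\qquad\varrho'=q(Y')-18^m\hat F(\xi').$$
Given $(Y,Y')$, these have means $\phi(Y)$ and $\phi(Y')$, where $\phi=q-\Psi\hat F$. Note that $\mathbb E[\phi L_\alpha]=R_\alpha$.

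By conditional independence, with integrals taken against the uniform probability measure,
$$\begin{aligned}18^{2j}\,\mathbb E[\varrho\varrho'\,v(\zeta)w(\zeta')]&=\sum_{\beta,\beta'}v_\beta w_{\beta'}\iint\phi(y)\phi(y')\prod_ik_{\beta_i\beta_i'}(y_i,y_i')\\&=\sum_{\beta,\beta'}v_\beta w_{\beta'}\sum_{\gamma\in\{0,\dots,p\}^d}3^{-|\gamma|}R_{\beta+\gamma}R_{\beta'+\gamma}=K(v,w).\end{aligned}$$
Similarly,
$$18^j\,\mathbb E[\varrho\,v(\chi)]=\langle v,R\rangle,\qquad\mathbb E\big[v(\zeta)\overline{w(\zeta)}\big]=\langle v,w\rangle .$$
The real parts of these three random variables are our estimators.

*Variances.* A monomial of degree $j+l$ has at most $2^{j+l}$ factorizations into two monomials. By Cauchy–Schwarz, $\|vv'\|\le2^{(j+l)/2}\|v\|\|v'\|$ for $v\in\mathcal P_j$ and $v'\in\mathcal P_l$. Applying this twice gives $\|v^4\|\le2^{4j}\|v\|^4$.

Monomials of degree at most $4p$ are orthonormal on $\mathbb U^d$. Hence
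$$\big(\mathbb E|v(\zeta)|^8\big)^{1/8}=\|v^4\|^{1/4}\le2^j\|v\| .$$
In particular, $\varrho$ and $\varrho'$ have $L^8$ norm at most $M+36^p\Lambda$. Each estimator is a product of at most four such factors, times a constant no larger than $18^{2p}$. Hölder's inequality bounds its second moment by $C^pM^2$. ∎

**Remark 2.** The fitted model can be used without expanding it. A coefficient $G_\alpha$ is computed exactly by multiplying out the chain while retaining only the at most $2^p$ monomials that divide $z^\alpha$. Point values are given by
$$(\Psi\hat F^{(m)})(y)=18^m\,\mathbb E[\hat F^{(m)}(\xi)\mid Y=y].$$
The conditional variance of this estimator, averaged over $y$, is at most $18^{2m}\Lambda^2$. Thus $n_\varepsilon^{\,C}$ auxiliary draws evaluate the surrogate to root-mean-square accuracy $\varepsilon$, with no further PDE solves.

## Appendix B. Additional proofs

*Proof of Lemma 1.* For (1), represent $a_0$ and $b_i$ by operators $A_0$ and $B_i$ on $\mathcal V$, and identify $f$ and $\ell$ with vectors. Since $\langle A_0v,v\rangle=\|v\|^2$, we have $\|A_0^{-1}\|\le1$. Assumption 1 gives contractions $S_i$ such that
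$$a_i(u,v)=\langle S_iB_i^{1/2}u,\,B_i^{1/2}v\rangle .$$
Let $H=\mathcal V^d$ with its coordinate projections, let $S=\bigoplus_iS_i$, and let $Jv=(B_i^{1/2}v)_i$. Then $\|J\|^2\le\theta$, and (1) reads
$$(A_0+J^*D(y)SJ)u=f .$$
The Neumann series gives (3) with
$$q(0)=\langle\ell,A_0^{-1}f\rangle,\quad T=-SJA_0^{-1}J^*,\quad h=-SJA_0^{-1}f,\quad g=J(A_0^{-1})^*\ell .$$
These satisfy the bounds in Definition 1.

For (2), let $H=L^2(\sigma\,dx\,dt;\mathbb C)$, regarded as a real Hilbert space, and let $E_i$ be multiplication by $\mathbf 1_{\Omega_i}$. For $w\in H$, let $v=\mathcal Sw$ be the mild solution of
$$\partial_tv=\mathrm i\,\partial_x^2v-\sigma v+\sigma w,\qquad v(\cdot,0)=0 .$$
The energy identity is
$$\tfrac12\|v(\cdot,t_*)\|_{L^2}^2+\|v\|_H^2=\langle w,v\rangle_H .$$
It shows that both $\|v\|_H$ and $\|v(\cdot,t_*)\|_{L^2}$ are at most $\|w\|_H$.

Let $h$ be the solution of (2) at $y=0$. Its energy identity gives $\|h\|_H\le1$ and $|q(0)|\le1$. With $T=\mathrm i\theta\mathcal S$, equation (2) becomes $u=h+TD(y)u$. Finally, let $g$ represent the real or imaginary part of the functional $w\mapsto\mathrm i\theta\int(\mathcal Sw)(x,t_*)\,dx$. Then $\|g\|\le1$ and $q(y)=q(0)+\langle g,D(y)u\rangle$, which is (3). ∎
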